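# Dimension folding with known eigenvectors and an arbitrary spectrum: polynomial-time inverse regression for heavy-tailed matrix data

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension folding describes the effect of a $p\times q$ predictor with order $p+q$ parameters, but guarantees for computable estimators typically require a separable or well-conditioned scatter matrix. We consider elliptical predictors whose scatter has known row and column eigenvectors and $pq$ unknown eigenvalues. The eigenvalues need follow no pattern, and no moments are assumed. We estimate the inverse regression subspace in polynomial time and measure the error in the geometry of the scatter. For a fixed number of slices and fixed signal strength, the squared error has the minimax order $(p+q)/n$ when one structural dimension equals one. In general it is of order at most $\{\chi(p+q)/n\}^{1/2}$, where $\chi$ measures the conditioning of the reduced predictor alone. Both bounds hold up to powers of a logarithm, which is the only other place where the condition number of the scatter enters. The main tool is a capped matrix scaling algorithm for weighted low-rank estimation. It also denoises a rank-one matrix under Gaussian noise with any known variance profile, in polynomial time and with nearly minimax weighted error.

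## 1. Introduction

Images, spectrograms and space–time records are matrices, often with more entries than there are observations. Dimension folding (Li et al., 2010) handles the regression of a response $Y$ on such a predictor $\mathbf X\in\mathbb R^{p\times q}$ by assuming
$$
Y\perp\!\!\!\perp \mathbf X\mid \mathbf B_1^\top\mathbf X\mathbf B_2, \tag{1}
$$
where $\mathbf B_1\in\mathbb R^{p\times d_1}$ and $\mathbf B_2\in\mathbb R^{q\times d_2}$ have full column rank. The hope is that order $p+q$ observations then suffice, in place of the order $pq$ needed to apply sliced inverse regression (Li, 1991) to $\operatorname{vec}(\mathbf X)$.

Ding & Cook (2015) developed inverse regression along each mode. Guo et al. (2026) adapted it to heavy-tailed elliptical predictors through Kendall's tau matrices. They assume finite second moments and a separable scatter with eigenvalues bounded above and away from zero. With $H$ slices, their error bound is $p^{3/2}q^{1/2}H^{-1}+pH^{1/2}n^{-1/2}$, which for $p=q$ vanishes only if $n\gg p^4$. Nuclear-norm regression does not need separability, but its guarantees deteriorate polynomially with a restricted condition number (Negahban & Wainwright, 2011).

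Separability combines two requirements: the eigenvectors of the scatter are Kronecker products, and its eigenvalues are products. The calibration step of Guo et al. (2026) treats eigenvectors and eigenvalues separately, which raises the question of whether the second requirement is needed. The first alone is called weak separability (Lynch & Chen, 2018). In image models it often holds with known bases while the second fails. For example, a Whittle–Matérn field on a grid is diagonalized by the two-dimensional cosine transform, with eigenvalues of the form $(c+\lambda_a+\lambda'_b)^{-\nu}$.

The obstacle is computational. Without product eigenvalues, a standardized slice mean is a low-rank matrix multiplied entrywise by arbitrary weights. Fitting it by least squares is weighted low-rank approximation, which is NP-hard even at rank one (Gillis & Glineur, 2011). Existing guarantees assume that the weights have product form (Negahban & Wainwright, 2012), have low rank (Razenshteyn et al., 2016), or have a spectral gap together with an incoherent signal (Li et al., 2016). Max-norm methods handle general patterns, but their error scales with the largest rows of the factors (Lee & Shraibman, 2013). Row and column rescaling can balance a variance profile on average (Landa & Kluger, 2023), but leaves its cross-ratios unchanged.

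This paper makes three contributions. First, for arbitrary known weights and any rank, we give a polynomial-time estimator over a weighted analogue of the nuclear-norm ball. Up to logarithms, it attains the minimax rate of the unweighted ball. Second, at rank one we attain the parametric rate up to logarithms, with no incoherence or spectral gap assumption. A bound on the size of the entries enters only logarithmically. Third, we apply these estimators to Kendall-type slice statistics. For fixed signal strength and a well-conditioned reduced predictor of fixed size, nearly $p+q$ observations then suffice for every spectrum with polynomially bounded condition number.

We take the eigenvectors as known, whereas Guo et al. (2026) estimate them, so neither model contains the other. Our powers of the logarithm are large and have not been optimized.

Several ingredients come from earlier work. The iteration is a capped form of the scaling of Sinkhorn (1964), analysed by the regret argument of Zinkevich (2003). Kelner et al. (2024) used data-dependent rescaling to repair the lasso. Kong & Valiant (2018) showed that signal energy can be estimated from far fewer observations than the signal. Our passage to sparser sets of entries is inspired by the graph containers of Kleitman & Winston (1982). The rank-one refinement uses expander decomposition (Kannan et al., 2004), and it recovers a matrix part by part, as do Kelner et al. (2023).

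### 1.1. Notation

Put $N=p+q$ and assume $pq\ge2$. Entrywise multiplication and division are written $\circ$ and $/$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. The spectral, Frobenius, nuclear and sub-Gaussian norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\psi_2}$. The Euclidean norm of a vector is $|\cdot|$.

A *mask* is a set $\mathcal G$ of matrix positions. Its *degree* is the largest number of its positions in one row or column. The matrix $\mathbf A_{\mathcal G}$ equals $\mathbf A$ on $\mathcal G$ and zero elsewhere, and $\mathbf 1$ is the matrix of ones. The symbols $c,C$ and $O(\cdot)$ refer to absolute constants. Running times count arithmetic operations.

## 2. Methodology

### 2.1. Preliminaries

We consider the elliptical model
$$
\mathbf X=\mathbf X_0+\xi\,\mathbf U(\mathbf S\circ\mathbf Z)\mathbf V^\top. \tag{2}
$$
Here $\operatorname{vec}(\mathbf Z)$ is uniform on the unit sphere, $\xi>0$ is independent of $\mathbf Z$, and $\mathbf U,\mathbf V$ are known orthogonal matrices. The location $\mathbf X_0$, the law of $\xi$ and the entries $S_{ab}>0$ are unknown. The scatter $\boldsymbol\Lambda$ of $\operatorname{vec}(\mathbf X)$ has eigenvector matrix $\mathbf V\otimes\mathbf U$ and eigenvalues $S_{ab}^2$.

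Replacing $\mathbf X$ by $\mathbf U^\top\mathbf X\mathbf V$ preserves the form of (1), so we take $\mathbf U$ and $\mathbf V$ to be identity matrices. We fix the scale by $S_{11}=1$.

### 2.2. Inverse regression with a non-separable spectrum

Let $(\mathbf X',Y')$ be an independent copy of $(\mathbf X,Y)$, and write $\operatorname{sgn}(\mathbf A)=(pq)^{1/2}\mathbf A/\|\mathbf A\|_F$. For fixed slices $J_1,\dots,J_H$, define
$$
\mathbf M_h=\mathbb E\big[1(Y\in J_h)\operatorname{sgn}\{(\mathbf X-\mathbf X')/\mathbf S\}\big],\qquad
\mathbf K^{\rm IR}=\sum_{h=1}^H\operatorname{vec}(\mathbf M_h)\operatorname{vec}(\mathbf M_h)^\top .
$$

**Proposition 1.** *Under (1) and (2), $\|\mathbf M_h\|_F\le1$ and $\mathbf M_h=\mathbf S\circ(\mathbf B_1\mathbf A_h\mathbf B_2^\top)$ for some $\mathbf A_h\in\mathbb R^{d_1\times d_2}$.*

Our target is the inverse regression subspace $\mathcal S=\operatorname{Span}\{\mathbf M_h/\mathbf S:h\le H\}$. It defines the reduced predictors $\langle\boldsymbol\Theta,\mathbf X\rangle$, $\boldsymbol\Theta\in\mathcal S$. The proof of Proposition 1 shows that $\mathcal S$ lies in every dimension reduction subspace for $\operatorname{vec}(\mathbf X)$. As usual, equality with the central subspace is a coverage condition. Let $d=\dim\mathcal S\ge1$, and let $\lambda$ be the smallest nonzero eigenvalue of $\mathbf K^{\rm IR}$.

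**Algorithm 1** (subspace estimation; $\ell$ and $\chi$ are specified in Section 3).

1. Group the observations into disjoint pairs, with differences $\mathbf D_i=\mathbf X_i-\mathbf X_i'$. From half of the pairs, compute $\widehat S_{ab}=\operatorname{median}_i|D_{i,ab}/D_{i,11}|$.
2. Divide the other pairs into $\ell^{16}$ equal batches, discarding any remainder. For each $h$, average $1(Y_i\in J_h)\operatorname{sgn}(\mathbf D_i/\widehat{\mathbf S})/(2\chi^{1/2})$ within each batch.
3. Give these averages to Algorithm 3 if $\min(d_1,d_2)=1$, and to Algorithm 2 otherwise. Use $\mathbf W=\widehat{\mathbf S}/\max_{ab}\widehat S_{ab}$ and $\sigma=C\ell^8(n\chi)^{-1/2}$. Multiply the output by $2\chi^{1/2}$ to obtain $\widehat{\mathbf M}_h$.
4. Take the leading $d$ left singular vectors of the matrix with columns $\operatorname{vec}(\widehat{\mathbf M}_h)$. Reshape them, divide entrywise by $\widehat{\mathbf S}$, and return their span $\widehat{\mathcal S}$.

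### 2.3. Weighted estimation by capped scaling

Step 3 leads to the following problem. Known weights $\mathbf W=(w_{ab})\in[0,1]^{p\times q}$ are given, and the unknown matrix $\mathbf M$ satisfies
$$
M_{ab}=w_{ab}\,\mathbf u_a^\top\mathbf v_b,\qquad
\sum_{a,b}w_{ab}^2|\mathbf u_a|^2|\mathbf v_b|^2\le1,\qquad
|\mathbf u_a|^2,\ |\mathbf v_b|^2\le\kappa_0. \tag{3}
$$
Here $\kappa_0\ge1$, and the vectors may have any common length. For $\mathbf W=\mathbf 1$, this is the unit ball of the nuclear norm. For scalar factors, the middle condition says only that $\|\mathbf M\|_F\le1$.

A *$\sigma$-reading* of $\mathbf M$ is a random matrix $\mathbf F=\mathbf M+\mathbf E$ with $\|\langle\mathbf A,\mathbf E\rangle\|_{\psi_2}\le\sigma\|\mathbf A\|_F$ for every $\mathbf A$. The noise need not be centred or have independent entries. Different readings are independent, and each step below uses new ones. From two readings, define
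$$
\mathcal E(\mathbf A;\mathbf L)=\langle\mathbf A,(\mathbf F-\mathbf L)\circ(\mathbf F'-\mathbf L)\rangle,
$$
which estimates $\sum A_{ab}(M_{ab}-L_{ab})^2$.

A matrix $\boldsymbol\Gamma\circ\mathbf T$ with $\|\mathbf T\|_*=O(1)$ can be estimated by convex least squares if the rows and columns of the known matrix $\boldsymbol\Gamma$ have squared norms of order $N$. We seek $\boldsymbol\Gamma$ among the row and column rescalings of $\mathbf W$, guided by the row and column sums of the squared residual. These sums are too noisy to estimate individually. The iteration needs only weighted averages of them, which are accurate when the averaging kernel is capped. Positions that reach the cap essentially form a sparser mask, and are postponed to a level with a higher cap.

**Algorithm 2** (capped scaling). Put $\varepsilon=\ell^{14}\sigma N^{1/2}$, and return zero if $\varepsilon\ge1$. Let $\mathcal G$ contain all positions, and let $m=N$. While $\mathcal G$ is nonempty, start a *level* with $\mathcal A=\mathcal G$, $\mathbf L=\mathbf 0$ and $K=\ell^9N/m$, and repeat the following *round*.

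1. Compute $\widehat\delta=\mathcal E(\mathbf 1_{\mathcal A};\mathbf L)$. If $\widehat\delta<\varepsilon$, set $\widehat{\mathbf M}=\mathbf L$ on $\mathcal A$, replace $\mathcal G$ by $\mathcal G\setminus\mathcal A$, halve $m$, and end the level.

2. Starting from $\alpha_a=\beta_b=0$, perform $\ell^3$ iterations. In each, let $\widehat\mu_a$ and $\widehat\nu_b$ be the row and column sums of $\{(\mathbf F-\mathbf L)\circ(\mathbf F'-\mathbf L)\}_{\mathcal A}/\widehat\delta$. Form the kernel
$$
k_{ab}=\min(w_{ab}^2e^{\alpha_a+\beta_b},K)\,1\{(a,b)\in\mathcal A\},
$$
and update
$$
\alpha_a\leftarrow\alpha_a+\ell^{-1}\Big(1-\sum_bk_{ab}\widehat\nu_b\Big),\qquad
\beta_b\leftarrow\beta_b+\ell^{-1}\Big(1-\sum_ak_{ab}\widehat\mu_a\Big).
$$

3. For each of the $\ell^3$ kernels, let $\mathcal D=\{k_{ab}=K\}$ and $\mathcal U=\mathcal A\setminus\mathcal D$. Form two candidates for the next $(\mathcal A,\mathbf L)$.

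   *Deferral.* Obtain $\mathcal D'$ from $\mathcal D$ by dropping every row and column containing more than $m\ell^{-5}$ positions of $\mathcal D$. The candidate is $(\mathcal A\setminus\mathcal D',\mathbf L_{\mathcal A\setminus\mathcal D'})$.

   *Fit.* Put $r_a=\sum_bL_{ab}^2+1/p$ and $c_b=\sum_aL_{ab}^2+1/q$. Let $\boldsymbol\Gamma_1,\boldsymbol\Gamma_2$ have entries $k_{ab}^{1/2}$ and $L_{ab}(r_ac_b)^{-1/2}$ on $\mathcal U$, and zero elsewhere. The candidate is $(\mathcal A,\mathbf L+\widehat{\mathbf T})$, where $\widehat{\mathbf T}$ is the projection of $\mathbf F-\mathbf L$ onto
$$
\mathcal K=\{\boldsymbol\Gamma_1\circ\mathbf T_1+\boldsymbol\Gamma_2\circ\mathbf T_2:\ \|\mathbf T_1\|_*\le100,\ \|\mathbf T_2\|_*\le5\}.
$$

4. Evaluate the statistic of step 1 for each candidate. Adopt any deferral with value at most $(1-\ell^{-3}/4)\widehat\delta$, or any fit with value at most $(1-\ell^{-7}/4)\widehat\delta$.

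When $\mathcal G$ is empty, return $\widehat{\mathbf M}$.

### 2.4. Refinement at rank one

Suppose that the factors in (3) are scalars. If an estimate has the right sign and is correct to within a constant factor at every position of a mask, a convex program attains the parametric rate on that mask. Algorithm 2 is accurate only on average. We therefore use random walks to certify positions where the stronger property holds, estimate those positions, and repeat on the rest.

**Algorithm 3** (rank-one refinement). Return zero if $\ell^{72}\sigma^2N\ge1$. Put $T=\ell^5$ and $\tau=1/(100T)$, and let $\mathcal G$ contain all positions. Repeat the following *stage*.

1. Compute $\widehat\delta=\mathcal E(\mathbf 1_{\mathcal G};\mathbf 0)$. If $\widehat\delta\le\ell^{70}\sigma^2N$, set $\widehat{\mathbf M}=\mathbf 0$ on $\mathcal G$, round the whole of $\widehat{\mathbf M}$ by Lemma 2, and return the result.
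2. Put $\varrho=\min(1,2\widehat\delta)^{1/2}$. Run Algorithm 2 with weights $\mathbf W_{\mathcal G}$, readings $\mathbf F_{\mathcal G}/\varrho$ and noise level $\sigma/\varrho$. Multiply the output by $\varrho$ and round it on $\mathcal G$ by Lemma 2, obtaining $\mathbf L=\mathbf W\circ\widetilde{\mathbf u}\widetilde{\mathbf v}^\top$.
3. Among the masks $\mathcal G\cap\{2^j\le L_{ab}^2<2^{j+1}\}$, take one with the largest sum of $L_{ab}^2$. Regard it as a bipartite graph with edge weights $L_{ab}^2$, and prune it by Lemma 3. Let $e_x$ be the weighted degree of vertex $x$, and $\boldsymbol\Pi$ the transition matrix of the random walk.
4. Let $\widehat\rho_x$ be the sum of $(\mathbf F-\mathbf L)\circ(\mathbf F'-\mathbf L)$ over the edges at $x$, divided by $e_x$. Put $\widehat z=\sum_{t=1}^{T+1}\boldsymbol\Pi^t\widehat\rho$. *Retain* $x$ if $\widehat z_x\le\tau^2/400$.
5. *Certify* a retained $x$ if its edges to retained vertices have weight at least $e_x/2$ and $\widehat s_x=\sum L_{ab}F_{ab}/\sum L_{ab}^2\in[0.9,1.1]$, where both sums run over those edges.
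6. Let $\mathcal C$ be the set of edges with both ends certified. Minimize
$$
\sum_{(a,b)\in\mathcal C}(L_{ab}^2e^{t_{ab}}-L_{ab}F_{ab}t_{ab})
$$
over $t_{ab}=\alpha_a+\beta_b$ with $|t_{ab}|\le1$ on $\mathcal C$. Set $\widehat M_{ab}=L_{ab}e^{\widehat t_{ab}}$ on $\mathcal C$, and remove $\mathcal C$ from $\mathcal G$.

All convex programs are solved to additive accuracy $\sigma^2$. Either algorithm returns zero if it runs out of readings or cannot carry out a step.

## 3. Theoretical Analysis

We first treat the weighted problem and then return to inverse regression. Let $\ell_0$ be a sufficiently large absolute constant.

**Assumption 1.** The matrix $\mathbf M$ satisfies (3), $0<\sigma\le1$, and $\ell$ is an integer with $\ell\ge\max\{\ell_0,\log(9pq\kappa_0/\sigma)\}$.

This places no condition on the pattern of the weights, some of which may be zero.

**Theorem 1.** *Under Assumption 1, Algorithm 2 uses at most $\ell^{13}$ readings and runs in time polynomial in $p,q,\ell$. With probability at least $1-e^{-3\ell}$,*
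$$
\|\widehat{\mathbf M}-\mathbf M\|_F^2\le\ell^{16}\sigma(p+q)^{1/2}.
$$

**Theorem 2.** *Suppose that Assumption 1 holds with scalar factors. Algorithm 3 uses at most $\ell^{16}$ readings and runs in time polynomial in $p,q,\ell$. With probability at least $1-e^{-2\ell}$, it returns $\widehat{\mathbf u},\widehat{\mathbf v}$ such that*
$$
\|\mathbf W\circ\widehat{\mathbf u}\widehat{\mathbf v}^\top-\mathbf M\|_F^2\le\ell^{72}\sigma^2(p+q).
$$

Up to powers of $\ell$, these rates cannot be improved even for $\mathbf W=\mathbf 1$. Take $p\ge q$ and Gaussian readings whose average has entrywise variance $\sigma_0^2$, with $q^{-1}\le\sigma_0p^{1/2}\le1$. Fill $r=\lfloor\sigma_0^{-1}p^{-1/2}\rfloor$ columns with independent entries $\pm\sigma_0$, and set the others to zero. The nuclear norm is at most one, and the Bayes risk is at least $c\sigma_0^2pr\ge c\sigma_0p^{1/2}/2$. Taking $r=1$ gives the lower bound $c\sigma_0^2p$ at rank one.

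**Corollary 1.** *Let $\boldsymbol\Theta$ have rank at most one. Suppose that its entries are observed once, with independent $N(0,s_{ab}^2)$ errors of known variances. Let $B\ge2$ be a known bound on $\max|\Theta_{ab}|/\min s_{ab}$. There is a polynomial-time estimator $\widehat{\boldsymbol\Theta}$ of rank at most one such that, with probability at least $1-1/(pq)$,*
$$
\sum_{a,b}(\widehat\Theta_{ab}-\Theta_{ab})^2/s_{ab}^2\le C(p+q)\log^C(pqB).
$$

For inverse regression, let $\boldsymbol\Psi=(\mathbf B_2\otimes\mathbf B_1)^\top\boldsymbol\Lambda(\mathbf B_2\otimes\mathbf B_1)$ be the scatter of the reduced predictor.

**Assumption 2.** The $n$ observations are independent and satisfy (1) and (2), and $H\le n$. The dimension $d$ and an upper bound $\kappa$ on the condition number of $\boldsymbol\Lambda$ are known.

**Assumption 3.** Either it is known that $\min(d_1,d_2)=1$, in which case we put $\chi=1$; or $\operatorname{tr}(\boldsymbol\Psi)\le\chi\lambda_{\min}(\boldsymbol\Psi)$ for a known $\chi$ and some choice of the bases $\mathbf B_1,\mathbf B_2$.

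The second alternative concerns only the $d_1d_2$ reduced variables. It holds with $\chi=d_1d_2$ under separability. It also holds with fixed $\chi$ whenever $\mathbf B_1^\top\mathbf X\mathbf B_2$ has a fixed nondegenerate distribution as $p$ and $q$ grow.

Let $\mathbf P_{\mathbf S\circ\mathcal S}$ be the orthogonal projection onto $\{\mathbf S\circ\boldsymbol\Theta:\boldsymbol\Theta\in\mathcal S\}$. We use the loss
$$
D^2=\|\mathbf P_{\mathbf S\circ\widehat{\mathcal S}}-\mathbf P_{\mathbf S\circ\mathcal S}\|_F^2/(2d).
$$
This is one minus the average squared canonical correlation, computed from $\boldsymbol\Lambda$, between the estimated and true reduced predictors.

**Theorem 3.** *Suppose that Assumptions 2 and 3 hold, and put $\ell=\lceil C_0\log(npq\kappa\chi)\rceil$ for a sufficiently large absolute $C_0$. Algorithm 1 runs in time polynomial in $n,p,q,\ell$. With probability at least $1-1/n$,*
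$$
D^2\le\frac{H\ell^C}{d\lambda}\times
\begin{cases}
(p+q)/n,&\min(d_1,d_2)=1,\\[2pt]
\{\chi(p+q)/n\}^{1/2},&\text{otherwise.}
\end{cases}
$$

For fixed $H$ and $\lambda$, the first rate is minimax up to logarithms for every spectrum. Indeed, take Gaussian $\mathbf X$ and $Y=\mathbf B_1^\top\mathbf X\mathbf B_2+N(0,1)$, with unit signal variance. Revealing $\mathbf B_2$ or $\mathbf B_1$ leaves an ordinary linear regression in dimension $p$ or $q$.

When $d_1=d_2=1$, one may use two slices. Then $\mathbf M_2=-\mathbf M_1$, so only $\mathbf M_1$ needs to be estimated, and the factors returned by Algorithm 3 serve as $\widehat{\mathbf B}_1$ and $\widehat{\mathbf B}_2$. In general, $\widehat{\mathcal S}$ need not have Kronecker form.

## 4. Conclusion and Future Work

When the row and column eigenvectors are known, product eigenvalues are not needed for computationally efficient dimension folding. If $H$, $\chi$ and $1/\lambda$ are bounded, consistency requires only $p+q$ observations times a power of $\log(npq\kappa)$, without moment conditions.

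For higher rank we have not obtained the parametric rate or removed the dependence on $\chi$. Estimating the eigenvectors is a further problem. The negatively spiked designs that Kelner et al. (2024) study in sparse regression suggest that it may be computationally hard without additional assumptions. A practical version of the algorithms would also need much smaller logarithmic factors.

## Appendix A. Technical Lemmas

Assumption 1 is in force in this appendix. Here and below, $\ell\ge\ell_0$ is used to absorb absolute constants.

**Lemma 1.** *Let $\mathbf E,\mathbf E'$ be the noise matrices of two readings. Fix matrices $\mathbf A,\mathbf L$ and a space $\mathcal V$ of matrices with dimension at most $N$. Let $r(\mathbf A)$ be the largest Euclidean norm of a row or column of $\mathbf A$, and put $\mathbf R=\mathbf M-\mathbf L$. With probability at least $1-e^{-6\ell}$,*
$$
|\langle\mathbf A,\mathbf E\rangle|\le C\sigma\ell^{1/2}\|\mathbf A\|_F,\qquad
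\|\mathbf P_{\mathcal V}\mathbf E\|_F\le C\sigma(N\ell)^{1/2}, \tag{4}
$$
$$
|\mathcal E(\mathbf A;\mathbf L)-\langle\mathbf A,\mathbf R\circ\mathbf R\rangle|
\le C\sigma\ell^{1/2}\|\mathbf A\circ\mathbf R\|_F+C\sigma^2\ell\|\mathbf A\|_F, \tag{5}
$$
$$
\|\mathbf A\circ\mathbf E\|_2\le C\sigma\ell^{1/2}r(\mathbf A). \tag{6}
$$

*Proof.* The first bound is the sub-Gaussian tail inequality. Applying it to an orthonormal basis of $\mathcal V$ gives the second. Applying it to each entry gives $\max|E'_{ab}|\le C\sigma\ell^{1/2}$.

The error in (5) equals $\langle\mathbf A\circ\mathbf R,\mathbf E+\mathbf E'\rangle+\langle\mathbf A\circ\mathbf E',\mathbf E\rangle$. Apply (4) to each term, conditioning on $\mathbf E'$ for the last one.

For (6), we use Talagrand's comparison theorem (Liaw et al., 2017, Theorem 4.1). Suppose that a process on a bounded Euclidean set $\mathcal T$ satisfies $\|X_s-X_t\|_{\psi_2}\le\sigma|s-t|$. Then
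$$
\sup_{s,t}|X_s-X_t|\le C\sigma\{\omega(\mathcal T)+u\operatorname{diam}\mathcal T\}
$$
with probability at least $1-e^{-u^2}$, where $\omega$ is the Gaussian width. Take $\mathcal T=\{\mathbf A\circ\mathbf x\mathbf y^\top:|\mathbf x|,|\mathbf y|\le1\}$ and $X_t=\langle t,\mathbf E\rangle$. The diameter is at most $2r(\mathbf A)$. The width is $\mathbb E\|\mathbf A\circ\mathbf G\|_2$ for a standard Gaussian matrix $\mathbf G$, and this is at most $(2\log N)^{1/2}r(\mathbf A)$ (Tropp, 2015, Theorem 4.1.1). ∎

**Lemma 2** (rounding). *Suppose that the factors in (3) are scalars. Given $\mathcal G$ and $\mathbf A$ with $\|(\mathbf A-\mathbf M)_{\mathcal G}\|_F^2\le\epsilon$, where $\sigma^2\le\epsilon\le1$, one can compute in polynomial time vectors $\widetilde{\mathbf u},\widetilde{\mathbf v}$ without zero entries such that*
$$
\|(\mathbf W\circ\widetilde{\mathbf u}\widetilde{\mathbf v}^\top-\mathbf M)_{\mathcal G}\|_F^2\le C\ell\epsilon .
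$$

*Proof.* All sums are over $\mathcal G$. Set $A_{ab}=0$ wherever $w_{ab}<e^{-\ell}$. For the analysis, raise every $|u_a|$ and $|v_b|$ to at least $e^{-\ell}$. Since $e^{-\ell}\le\sigma/(9pq\kappa_0)$, this changes $\mathbf M$ by at most $\sigma$ in norm, and the hypothesis still holds with $C\epsilon$ in place of $\epsilon$. Now $A_{ab}^2\le4e^{6\ell}M_{ab}^2$ on $\mathcal G$.

Let $\phi(x,y)=x\log(x/y)-x+y$, with $\phi(0,y)=y$. The standard comparison of relative entropy and Hellinger distance gives
$$
(x^{1/2}-y^{1/2})^2\le\phi(x,y)\le C\{1+\log_+(x/y)\}(x^{1/2}-y^{1/2})^2.
$$
Minimize the convex function $\sum\phi(A_{ab}^2,w_{ab}^2e^{\alpha_a+\beta_b})$ over $|\alpha_a|,|\beta_b|\le2\ell$. At $\alpha_a=\log u_a^2$, $\beta_b=\log v_b^2$, its value is at most $C\ell\epsilon$. The solution therefore satisfies
$$
\sum(w_{ab}e^{(\alpha_a+\beta_b)/2}-|A_{ab}|)^2\le C\ell\epsilon.
$$

For signs $s_a,t_b$, consider the cost $\sum A_{ab}^21(s_at_bA_{ab}<0)$. The true signs have cost at most $C\epsilon$. The minimum weight of violated two-variable parity constraints on $N$ variables can be approximated within a factor $O(\log N)$ in polynomial time (Garg et al., 1996). We thus find signs with cost at most $C\ell\epsilon$. Take $\widetilde u_a=s_ae^{\alpha_a/2}$ and $\widetilde v_b=t_be^{\beta_b/2}$, and apply the triangle inequality. ∎

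**Lemma 3** (pruning). *Consider a bipartite graph on the rows and columns, with total edge weight $V_0$ and all weights within a factor two of each other. One can find in polynomial time a subgraph of weight at least $V_0/2$ in which every vertex has weighted degree at least $V_0/(4N)$. Moreover, after $t\ge\ell^5$ steps from any vertex, the random walk is within $0.01$ in total variation of the degree-proportional law on the appropriate side of its component.*

*Proof.* Repeat two operations for as long as possible. First, delete any vertex of weighted degree below $V_0/(4N)$. These deletions remove weight at most $V_0/4$ in total.

Second, suppose that the walk on a component has second eigenvalue above $1-\ell^{-3}$. The constructive Cheeger inequality gives a cut of weight at most $(2\ell^{-3})^{1/2}$ times the volume of its smaller side. Delete this cut, and charge its weight proportionally to the edge ends on that side. Whenever an end is charged, the volume of its component at least halves, so each end is charged $O(\ell)$ times. The cuts therefore remove weight $O(\ell^{-1/2}V_0)$.

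A bipartite walk has a symmetric spectrum. Thus, in each final component, all eigenvalues other than $\pm1$ have modulus at most $1-\ell^{-3}$. The distance after $t$ steps is at most $C(pq)^{1/2}e^{-t/\ell^3}\le0.01$. ∎

## Appendix B. Proofs of the Main Results

### B.1. Proof of Proposition 1

Let $\mathcal T=\{\mathbf S\circ(\mathbf B_1\mathbf A\mathbf B_2^\top):\mathbf A\in\mathbb R^{d_1\times d_2}\}$. By (1), the conditional law of $Y$ depends on $\xi\mathbf Z$ only through its projection onto $\mathcal T$. Apply the reflection that fixes $\mathcal T$ and negates its complement to both $\xi\mathbf Z$ and $\xi'\mathbf Z'$. This preserves their joint law with $Y$. Hence it fixes $\mathbf M_h$, and so $\mathbf M_h\in\mathcal T$.

The matrix $\operatorname{sgn}(\xi\mathbf Z-\xi'\mathbf Z')$ is uniform on the sphere of radius $(pq)^{1/2}$, so it has identity covariance. The Cauchy–Schwarz inequality gives $|\langle\mathbf A,\mathbf M_h\rangle|\le\|\mathbf A\|_F$ for every $\mathbf A$. ∎

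### B.2. Proof of Theorem 1

The case $\varepsilon\ge1$ is immediate, so assume $\varepsilon<1$. We apply Lemma 1 conditionally on earlier readings, at most $O(\ell^{13}N)\le e^{2\ell}$ times, and work on the event that all these bounds hold.

Consider a round that does not end its level. Put $\mathbf R=(\mathbf M-\mathbf L)_{\mathcal A}$ and $\delta=\|\mathbf R\|_F^2$. Assume inductively that $\mathcal G$ has degree at most $m$ and that $\delta\le1$. Then $m\ge1$ and $\|\mathbf L\|_F\le2$.

By (5), the statistic of step 1 has error at most $\varepsilon\ell^{-8}$ whenever the residual has norm at most two. Since $\widehat\delta\ge\varepsilon$, we have $s:=\delta/\widehat\delta\in[1/2,2]$. Define
$$
\pi_{ab}=R_{ab}^2/\widehat\delta,\qquad \mu_a=\sum_b\pi_{ab},\qquad \nu_b=\sum_a\pi_{ab},
$$
and define the loads $h_a=\sum_bk_{ab}\nu_b$ and $g_b=\sum_ak_{ab}\mu_a$. Write $\widehat h_a,\widehat g_b$ for the estimates of the loads used in the updates.

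**Part I: the loads are bounded and accurately estimated.** We have $\widehat h_a=\mathcal E(\mathbf A;\mathbf L)/\widehat\delta$, where $A_{a'b}=k_{ab}1\{(a',b)\in\mathcal A\}$. The cap and the degree bound give
$$
\|\mathbf A\|_F\le Km=\ell^9N,\qquad \|\mathbf A\circ\mathbf R\|_F^2\le\widehat\delta Kh_a\le\widehat\delta\ell^9Nh_a.
$$
Since $\sigma^2\ell^{10}N/\widehat\delta\le\ell^{-18}$, inequality (5) yields $|\widehat h_a-h_a|\le\ell^{-3}$ whenever $h_a\le4$. The same holds for $g_b$.

We show by induction that all loads are at most four. Initially $k_{ab}\le1$, so they are at most $s\le2$. In one iteration, each $\alpha_a$ and $\beta_b$ increases by at most $1.5/\ell$. If $h_a\le3$, its next value is at most $3e^{3/\ell}\le4$. If $h_a\in(3,4]$, then $\alpha_a$ decreases by at least $1.5/\ell$, so no kernel entry in row $a$ increases. Columns are treated in the same way.

It follows that every update has size at most $4/\ell$, and that $|\alpha_a|,|\beta_b|\le4\ell^2$ throughout.

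**Part II: comparison with the unknown factors.** Put
$$
x_a=|\mathbf u_a|^2+\zeta,\qquad y_b=|\mathbf v_b|^2+\zeta,\qquad \zeta=(3pq\kappa_0)^{-1}.
$$
By (3), $P_{ab}=w_{ab}^2x_ay_b$ satisfies $\sum P_{ab}\le2$. Let $\bar\mu_a=\mu_a+1/p$ and $\bar\nu_b=\nu_b+1/q$; each of these vectors sums to at most three. Define
$$
A_a=\log(x_a/\bar\mu_a)-\alpha_a,\qquad B_b=\log(y_b/\bar\nu_b)-\beta_b,\qquad \Delta_{ab}=A_a+B_b.
$$
The two logarithms are at most $\ell$ in absolute value, so $|A_a|,|B_b|\le5\ell^2$.

Let $Q_{ab}=\mu_a\nu_bk_{ab}$. Then $Q_{ab}\le P_{ab}e^{-\Delta_{ab}}$, and
$$
\sum_a\mu_aA_a(1-h_a)+\sum_b\nu_bB_b(1-g_b)=\sum_{a,b}(\pi_{ab}-Q_{ab})\Delta_{ab}.
$$
The potential $\Phi=\sum\mu_aA_a^2+\sum\nu_bB_b^2$ is initially at most $2s\ell^2$. Expanding the squares and using Part I, one iteration gives
$$
\Phi_{\rm new}\le\Phi-\frac2\ell\sum_{a,b}(\pi_{ab}-Q_{ab})\Delta_{ab}+\frac{52s}{\ell^2}.
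$$
Sum over the $\ell^3$ iterations and use $\Phi\ge0$. At some iteration, $\sum(\pi_{ab}-Q_{ab})\Delta_{ab}\le2s$. Since $te^{-t}\le1/e$, we also have $\sum Q_{ab}\Delta_{ab}\le2/e\le2s$. At that iteration,
$$
\sum_{a,b}\pi_{ab}\Delta_{ab}\le4s. \tag{7}
$$

**Part III: one of the two candidates makes progress.** Fix an iteration satisfying (7), and write $\pi(\mathcal D)$ for the sum of $\pi_{ab}$ over $\mathcal D$.

Suppose first that $\pi(\mathcal D)>\ell^{-3}$. By Part I,
$$
K\sum_{(a,b)\in\mathcal D}(\mu_a+\nu_b)\le\sum_bg_b+\sum_ah_a\le4N.
$$
The rows and columns with more than $m\ell^{-5}$ positions of $\mathcal D$ therefore carry $\pi$-mass at most $4\ell^{-4}$. Hence $\pi(\mathcal D')\ge\ell^{-3}/2$, and the deferral reduces $\delta$ by at least $\widehat\delta\ell^{-3}/2$.

Suppose instead that $\pi(\mathcal D)\le\ell^{-3}$. Partition $\mathcal U$ into at most $121\ell^4$ cells according to $(\lceil A_a\rceil,\lceil B_b\rceil)$. Call a cell heavy if its $\pi$-mass is at least $\ell^{-7}$. The other cells and $\mathcal D$ together have mass at most $122\ell^{-3}$. If $\Delta_{ab}>5$ throughout every heavy cell, then
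$$
\sum\pi_{ab}\Delta_{ab}\ge5(s-122\ell^{-3})-1220\ell^{-1}>4s,
$$
contradicting (7). So some heavy cell $\mathcal C=(I\times J)\cap\mathcal U$ has indices $(i,j)$ with $i+j\le7$.

On $\mathcal U$ the kernel is below its cap. Thus $\mathbf M_{\mathcal C}=\boldsymbol\Gamma_1\circ\mathbf T_1$, where $\mathbf T_1$ has entries $e^{-(\alpha_a+\beta_b)/2}\mathbf u_a^\top\mathbf v_b$ on $I\times J$ and zero elsewhere. Since $e^{-\alpha_a}x_a=e^{A_a}\bar\mu_a$, and likewise for columns,
$$
\|\mathbf T_1\|_*\le\Big(\sum_{a\in I}e^{-\alpha_a}x_a\sum_{b\in J}e^{-\beta_b}y_b\Big)^{1/2}\le3e^{7/2}<100.
$$
Similarly, $\mathbf L_{\mathcal C}=\boldsymbol\Gamma_2\circ\mathbf T_2$, where $\mathbf T_2$ has entries $(r_ac_b)^{1/2}$ on $I\times J$ and $\|\mathbf T_2\|_*\le\|\mathbf L\|_F^2+1\le5$. Consequently $\mathbf R_{\mathcal C}\in\mathcal K$.

For every kernel, $r(\boldsymbol\Gamma_1)^2\le\ell^9N$ and $r(\boldsymbol\Gamma_2)^2\le N$. By (6) and the duality of the nuclear and spectral norms,
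$$
\sup_{\mathbf T\in\mathcal K}|\langle\mathbf E,\mathbf T\rangle|\le C\sigma\ell^5N^{1/2}=C\varepsilon\ell^{-9}.
$$
The defining inequality of least squares then gives
$$
\|\mathbf R-\widehat{\mathbf T}\|_F^2\le\|\mathbf R-\mathbf T\|_F^2+\varepsilon\ell^{-8}\qquad(\mathbf T\in\mathcal K). \tag{8}
$$
With $\mathbf T=\mathbf R_{\mathcal C}$, the fit reduces $\delta$ by at least $\widehat\delta\ell^{-7}/2$. With $\mathbf T=\mathbf 0$, inequality (8) also shows that every fit candidate has residual norm at most two.

**Part IV: counting rounds and levels.** All candidates are evaluated with error at most $\varepsilon\ell^{-8}$, so by Part III at least one passes step 4. Any adopted deferral multiplies $\delta$ by at most $1-\ell^{-3}/16$. Any adopted fit multiplies it by at most $1-\ell^{-7}/16$. In particular, $\delta\le1$ is preserved.

While a level continues, $\delta\ge\varepsilon/2\ge e^{-\ell}$. A level therefore has $O(\ell^4)$ deferrals and $O(\ell^8)$ rounds. Its deferred positions form a mask of degree $O(\ell^4)m\ell^{-5}\le m/2$, which completes the induction. A mask of degree below one is empty, so there are $O(\ell)$ levels.

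Each round uses $O(\ell^3)$ readings, for a total of $O(\ell^{12})\le\ell^{13}$. The masks completed at the different levels partition all positions, and each contributes squared error at most $2\varepsilon$. The total is $O(\ell\varepsilon)\le\ell^{16}\sigma N^{1/2}$. Each projection is a semidefinite program of polynomial size, which gives the running time. ∎

### B.3. Proof of Theorem 2

Assume $\ell^{72}\sigma^2N<1$, since otherwise the claim is immediate. We will show that there are $O(\ell^2)$ stages. All applications of Theorem 1 and Lemma 1 in that many stages succeed with probability at least $1-e^{-2\ell}$, and we work on this event.

At a given stage, let $\delta=\|\mathbf M_{\mathcal G}\|_F^2$. By (5), $|\widehat\delta-\delta|\le\delta/4+\ell^2\sigma^2N$. If the algorithm stops, then $\delta\le2\ell^{70}\sigma^2N$. Otherwise $\widehat\delta/2\le\delta\le2\widehat\delta$, which we now assume.

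**Part I: accuracy on average.** We have $\sigma\le\varrho\le1$ and $\delta\le\varrho^2\le4\delta$. Thus $\mathbf M_{\mathcal G}/\varrho$ satisfies Assumption 1 with $\kappa_0/\varrho$, $\sigma/\varrho$ and the same $\ell$. Theorem 1 and Lemma 2 give
$$
\|(\mathbf L-\mathbf M)_{\mathcal G}\|_F^2\le C\ell^{17}\sigma N^{1/2}\varrho\le C\ell^{-18}\delta.
$$
Positions with $L_{ab}^2<\delta/(10pq)$ have total weight at most $\delta/10$, and the others fall in $O(\ell)$ dyadic classes. By Lemma 3, the pruned graph has weight $V\ge c\delta/\ell$, and all its weighted degrees are at least $e_0:=\ell^{68}\sigma^2$.

Put $f_a=u_a/\widetilde u_a$ for rows and $f_b=v_b/\widetilde v_b$ for columns. On an edge $\{x,y\}$, we have $M_{xy}=L_{xy}f_xf_y$. Define
$$
\rho_x=\sum_y\Pi_{xy}(f_xf_y-1)^2,\qquad z=\sum_{t=1}^{T+1}\boldsymbol\Pi^t\rho.
$$
The error bound above and stationarity of the degrees give
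$$
\sum_xe_x\rho_x\le\ell^{-16}V,\qquad \sum_xe_xz_x\le(T+1)\ell^{-16}V. \tag{9}
$$

**Part II: accuracy of the walk statistic.** We have $(\boldsymbol\Pi\widehat\rho)_x=\mathcal E(\mathbf A;\mathbf L)$, where $\mathbf A$ equals $\Pi_{xy}/e_y$ on all edges at each neighbour $y$ of $x$. Edge weights differ by at most a factor two, so $y$ has at most $2e_y/L_{xy}^2$ edges. Hence
$$
\|\mathbf A\|_F^2\le2/e_0^2,\qquad \|\mathbf A\circ(\mathbf M-\mathbf L)\|_F^2\le(\boldsymbol\Pi\rho)_x/e_0.
$$
By (5), $|(\boldsymbol\Pi\widehat\rho)_x-(\boldsymbol\Pi\rho)_x|\le(\boldsymbol\Pi\rho)_x/2+C\ell^{-67}$. Applying the powers of $\boldsymbol\Pi$ and summing gives $|\widehat z_x-z_x|\le z_x/2+\ell^{-60}$.

Thus every retained vertex has $z_x\le\tau^2/100$, and every vertex with $z_x\le\tau^2/1000$ is retained.

**Part III: accuracy at every certified vertex.** Call an edge sound if $|f_xf_y-1|\le\tau$. For the walk from $x$, step $t+1$ is unsound with probability at most $(\boldsymbol\Pi^t\rho)_x/\tau^2$. Along at most $T+1$ sound edges, $f$ keeps its sign and $\big|\log|f|\big|$ changes by at most $0.02$.

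Consider a component containing a retained vertex. Some neighbour $x_0$ of that vertex satisfies $\sum_{t=0}^T(\boldsymbol\Pi^t\rho)_{x_0}\le\tau^2/100$. The first $T+1$ steps from $x_0$ are then all sound with probability at least $0.99$. In particular, $f_{x_0}\ne0$. Multiply the row factors in this component by a constant and divide its column factors by the same constant, so that $f_{x_0}=1$. This changes no product on an edge.

Apply Lemma 3 at times $T$ and $T+1$. On each side of the component, the set $\{f>0,\ |\log f|\le0.02\}$ has degree-proportional mass at least $0.98$.

Now start the walk at any retained $x$ in the component. With probability at least $0.96$, steps $2,\dots,T$ are sound and the walk is in that set at time $T$. On this event, the first vertex visited after $x$ has $f>0$ and $|\log f|\le0.04$. Therefore $\rho_x\ge0.96\min_{|t|\le0.04}(f_xe^t-1)^2$, which implies
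$$
|f_x-1|\le0.05+2\rho_x^{1/2}\qquad\text{for every retained }x. \tag{10}
$$

Suppose that $x$ is retained and that its edges to retained vertices have weight at least $e_x/2$. Let $\bar f_x$ be the weighted average of $f_y$ over these neighbours. By (10) and the Cauchy–Schwarz inequality,
$$
|\bar f_x-1|\le0.05+2\{2(\boldsymbol\Pi\rho)_x\}^{1/2}\le0.1.
$$
By (4), $|\widehat s_x-f_x\bar f_x|\le C\sigma(\ell/e_0)^{1/2}\le0.05$. Every certified vertex therefore has $f_x\in[0.77,1.28]$.

**Part IV: the certified edges carry substantial signal.** By (9), the vertices that are not retained have total weighted degree $O(T^3\ell^{-16}V)=O(V/\ell)$. Those sending more than half of their weight to such vertices have at most twice this total. Any other uncertified vertex has $|f_x\bar f_x-1|>0.05$, and hence $\rho_x\ge c$. By (9), these vertices have total weighted degree $O(\ell^{-16}V)$.

Thus $\mathcal C$ has weight at least $V/2$, and Part III gives $\|\mathbf M_{\mathcal C}\|_F^2\ge c\delta/\ell$.

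**Part V: refinement and summation.** By Part III, $t^*_{ab}=\log f_a+\log f_b$ is feasible in step 6. At $t^*$, the derivative of the objective in $t_{ab}$ is $-L_{ab}E_{ab}$. On the feasible set, its second derivative is at least $L_{ab}^2/e$. Hence $\mathbf T=\{\mathbf L\circ(\widehat t-t^*)\}_{\mathcal C}$ satisfies
$$
\|\mathbf T\|_F^2/(2e)\le\langle\mathbf E,\mathbf T\rangle+\sigma^2.
$$
The matrix $\mathbf T$ lies in a space of dimension at most $N$ that is determined before this reading is drawn. By (4), $\|\mathbf T\|_F^2\le C\sigma^2N\ell$. Since the exponential is Lipschitz on $[-1,1]$, the squared error on $\mathcal C$ is also at most $C\sigma^2N\ell$.

Each stage multiplies $\delta$ by at most $1-c/\ell$, and the algorithm continues only while $\delta\ge\sigma^2\ge e^{-2\ell}$. There are thus $O(\ell^2)$ stages, using $O(\ell^{15})\le\ell^{16}$ readings. Before the final rounding, the squared error is at most
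$$
C\ell^3\sigma^2N+2\ell^{70}\sigma^2N\le3\ell^{70}\sigma^2N.
$$
Lemma 2 gives the stated bound. Every step takes polynomial time. ∎

### B.4. Proof of Corollary 1

Put $\sigma_0=B^{-1}(pq)^{-1/2}$, $w_{ab}=\min_{a',b'}s_{a'b'}/s_{ab}$ and $M_{ab}=\sigma_0\Theta_{ab}/s_{ab}$. Then (3) holds with scalar factors and $\kappa_0=1$. Rescaling the data gives $\mathbf M+\sigma_0\mathbf G$, with $\mathbf G$ standard Gaussian.

Take $\ell=\lceil C\log(pqB)\rceil$ and $k=\ell^{16}$. Draw independent standard Gaussian matrices $\mathbf G_1,\dots,\mathbf G_k$, with average $\bar{\mathbf G}$. The matrices
$$
\mathbf M+\sigma_0\mathbf G+k^{1/2}\sigma_0(\mathbf G_j-\bar{\mathbf G})\qquad(j=1,\dots,k)
$$
are jointly Gaussian and uncorrelated, with entrywise variance $k\sigma_0^2$. They are therefore independent readings with $\sigma=2k^{1/2}\sigma_0$. If $\sigma\le1$, apply Theorem 2 and divide its bound by $\sigma_0^2$. If $\sigma>1$, the zero estimator satisfies the same bound. ∎

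### B.5. Proof of Theorem 3

Since $D^2\le1$ and $d\lambda\le H$, we may assume $n\ge C\ell^{16}$.

**Part I: eigenvalue calibration.** The matrix $\mathbf D_i/\mathbf S$ is spherical, so the ratio of two distinct entries is standard Cauchy. The absolute value of this ratio has median one and a positive density there. Hoeffding's inequality and a union bound give
$$
\max_{a,b}|\widehat S_{ab}/S_{ab}-1|\le\gamma:=C(\ell/n)^{1/2}
$$
with probability at least $1-e^{-\ell}$. Condition on such an $\widehat{\mathbf S}$, and put $\mathbf M_h'=\widehat{\mathbf S}\circ(\mathbf B_1\mathbf A_h\mathbf B_2^\top)$. Then $\|\mathbf M_h'-\mathbf M_h\|_F\le\gamma$.

**Part II: the batch means are readings.** We have
$$
\operatorname{sgn}(\mathbf D_i/\widehat{\mathbf S})=c_i\,(\mathbf S/\widehat{\mathbf S})\circ\operatorname{sgn}(\mathbf D_i/\mathbf S),\qquad |c_i-1|\le C\gamma.
$$
The last factor is uniform on a sphere and has identity covariance, so its linear functionals are sub-Gaussian with an absolute constant. Hence, for $\|\mathbf A\|_F=1$, the variable $1(Y_i\in J_h)\langle\mathbf A,\operatorname{sgn}(\mathbf D_i/\widehat{\mathbf S})\rangle$ has sub-Gaussian norm at most $C$. Its mean is within $C\gamma$ of $\langle\mathbf A,\mathbf M_h'\rangle$. The averages in Algorithm 1 are therefore independent $\sigma$-readings of $\mathbf M_h'/(2\chi^{1/2})$.

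**Part III: verification of (3).** Let $\mathbf b_{1a}^\top$ and $\mathbf b_{2b}^\top$ be the rows of $\mathbf B_1$ and $\mathbf B_2$. By Proposition 1,
$$
1\ge\|\mathbf M_h\|_F^2=\operatorname{vec}(\mathbf A_h)^\top\boldsymbol\Psi\operatorname{vec}(\mathbf A_h)\ge\lambda_{\min}(\boldsymbol\Psi)\|\mathbf A_h\|_F^2.
$$
Under the second alternative of Assumption 3, it follows that
$$
\sum_{a,b}\widehat S_{ab}^2|\mathbf A_h^\top\mathbf b_{1a}|^2|\mathbf b_{2b}|^2\le4\|\mathbf A_h\|_2^2\operatorname{tr}(\boldsymbol\Psi)\le4\chi.
$$
Under the first alternative, use scalar factors; the corresponding sum is then $\|\mathbf M_h'\|_F^2\le4$. In either case, $\mathbf M_h'/(2\chi^{1/2})$ satisfies the first two conditions of (3).

Since $w_{ab}^2\ge1/(4\kappa)$, we have $\sum_a|\mathbf u_a|^2\sum_b|\mathbf v_b|^2\le4\kappa$. Rescaling the factors to equalize the two sums gives the third condition with $\kappa_0=2\kappa$. Assumption 1 therefore holds.

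Apply Theorem 1 or 2 to each slice. With overall probability at least $1-1/n$,
$$
\max_h\|\widehat{\mathbf M}_h-\mathbf M_h\|_F^2\le\ell^Cr_n,
$$
where $r_n=N/n$ if $\min(d_1,d_2)=1$, and $r_n=(\chi N/n)^{1/2}$ otherwise.

**Part IV: the subspace.** Let $\mathbf J$ and $\widehat{\mathbf J}$ have columns $\operatorname{vec}(\mathbf M_h)$ and $\operatorname{vec}(\widehat{\mathbf M}_h)$. Let $\mathbf P$ and $\widehat{\mathbf P}$ project onto their leading $d$ left singular vectors, so that $\mathbf P=\mathbf P_{\mathbf S\circ\mathcal S}$. The matrix $\mathbf J$ has rank $d$, and $\widehat{\mathbf P}\widehat{\mathbf J}$ is a best rank-$d$ approximation of $\widehat{\mathbf J}$. Hence
$$
\frac\lambda2\|\widehat{\mathbf P}-\mathbf P\|_F^2\le\|(\mathbf I-\widehat{\mathbf P})\mathbf J\|_F^2\le4\|\widehat{\mathbf J}-\mathbf J\|_F^2\le4H\ell^Cr_n.
$$
Finally, $\mathbf S\circ\widehat{\mathcal S}$ is the image of the range of $\widehat{\mathbf P}$ under entrywise multiplication by $\mathbf S/\widehat{\mathbf S}$. This map is within $C\gamma$ of the identity in operator norm, so it moves the projection by at most $C\gamma d^{1/2}$ in Frobenius norm. Since $\gamma^2\le C\ell r_n$, this term is absorbed into the stated bound. ∎
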